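# The Capacity-Equivocation Regions of Degraded Two-User Multiple-Access Channels Are Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two secrecy models of the two-user multiple-access channel (MAC) are studied, both with independent encoders and physically degraded eavesdropping. The first is the MAC with two confidential messages, and the second is the multiple-access wiretap channel (MAC-WT). For each model we prove that no algorithm, given a discrete memoryless channel with rational transition probabilities, approximates the capacity-equivocation region within any fixed distance. For the MAC-WT the same holds for the secrecy capacity region, and even for the largest secure rate of one user, although the largest secure sum rate has a single-letter formula. Hence these regions have no finite-letter characterization with computable cardinality bounds.

The three regions are also uncomputable for degraded Gaussian vector channels with average power constraints. In all these statements, the alphabet sizes or the numbers of antennas are part of the input. The proofs use the theorem MIP\*=RE and a sharp, dimension-free, stable bound on the dependence that a noisy sum creates between two independent random vectors.

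## I. Introduction

Wyner [1] determined the capacity-equivocation region of a channel whose wiretapper sees a degraded version of the legitimate output. Csiszár and Körner [2] removed the degradedness assumption, and Leung-Yan-Cheong and Hellman [3] solved the Gaussian case. Since then, the degraded case has been the natural place to look for an exact formula in a new secrecy model.

For the MAC there are two such models. In the first, each user overhears the channel and must be kept ignorant of the other user's message [4], [5]. Liang and Poor [4] solved the degraded case with a common message and one confidential message. In the second, both messages are hidden from an outside wiretapper. Tekin and Yener [6] found the secrecy sum capacity of the degraded Gaussian MAC-WT, Ekrem and Ulukus [7] gave outer bounds, and inner bounds with strong secrecy appear in [8], [9]. Dai, Vinck, Zhuang and Luo [10] studied the degraded versions of both models with independent encoders. In each case they gave inner and outer bounds and left the capacity-equivocation region open.

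In this paper, we first show that no computable formula closes either gap. Second, we show that one user's secrecy capacity in the degraded MAC-WT is uncomputable. This number is also the secrecy capacity of the degraded wiretap channel with a helping interferer [11]. Third, we treat Gaussian vector channels. In every channel that we construct, the overheard signal is simply a part of the legitimate receiver's output.

The idea is to find Gaussian channels on which the users must agree on a subspace of a long block. In the MAC-WT they must signal in the same subspace, and with confidential messages they must use complementary subspaces. All subspaces are equally good, and every nearly optimal input, Gaussian or not, nearly selects one. A small change in the weights of the rates and in the input costs then breaks the tie. It does so through an optimization over projections of unbounded dimension, which encodes the halting problem.

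Uncomputability or undecidability is known for channels with memory [12], for network coding over arbitrary networks [13], and for quantum capacity [14]. Nonlocal games were connected with MACs in [15]. The closest earlier work is [16], which proves that Gaussian network capacity is uncomputable. That work also subtracts an energy cost, uses projections as covariances, and compares entropies as Gaussian noise is added. It places senders at every vertex of a graph, so its network grows with the instance. Here there are two senders and one legitimate receiver, and the channel is degraded. We use MIP\*=RE [17] as a black box. The sources of the analytic tools are given where they are used.

Logarithms are natural. For a random vector, $\|U\|^2=E|U|^2$. For a matrix, $\|A\|_1$ is the trace norm. We often use $\|E[UV^T]\|_1\le\|U\|\|V\|$. Projections are real and orthogonal unless stated otherwise. A $d\times d$ matrix $A$ acts on a block $\mathbb R^d\otimes\mathbb R^N$ as $A\otimes I$, which is again written $A$.

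Sections II and III state the results for the two discrete models. Section IV contains the Gaussian results on which they rest, and Section V concludes. The main proofs are in the appendices.

## II. Degraded MAC with Confidential Messages

**Definition 1 (Channel).** A degraded MAC is a memoryless channel with transition law $Q(y|x_1,x_2)Q(z|y)$. It is *rational* if its alphabets are finite and its transition probabilities are rational.

**Definition 2 (Encoders and decoder).** The messages $W_1,W_2$ are independent and uniform. Encoder $i$ maps $W_i$ to $X_i^N$ using private randomness. The decoder estimates both messages from $Y^N$. A sequence of codes has rates $(R_1,R_2)$ if $N\to\infty$, $H(W_i)/N\to R_i$, and the error probability tends to zero.

**Definition 3 (Achievable tuple).** Both users overhear $Z^N$. A nonnegative tuple $(R_1,R_2,R_{e1},R_{e2})$ is achievable if some sequence of codes with rates $(R_1,R_2)$ satisfies
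$$\liminf \tfrac1N H(W_1|Z^N,X_2^N,W_2)\ge R_{e1},\qquad \liminf \tfrac1N H(W_2|Z^N,X_1^N,W_1)\ge R_{e2}.$$
These tuples form the closed set $\mathcal R^{CM}$, the capacity-equivocation region.

This is the model of [10, Sec. II] with the same overheard output at both users. Define
$$\sigma^{CM}_\mu=\max_{\mathcal R^{CM}}\{(1+\mu)R_1+R_2+R_{e1}+R_{e2}\}.$$
The following theorem is proved in Appendix F.

**Theorem 1.** There is an algorithm that maps a Turing machine and a positive integer $g$ to a rational degraded MAC, in which $Z$ is a function of $Y$, and to rationals $\mu\in(0,1)$ and $r$, such that

- $\sigma_\mu^{CM}\ge r+g$ if the machine halts, and
- $\sigma_\mu^{CM}\le r$ if it does not.

Hence no algorithm approximates $\mathcal R^{CM}$ within a fixed Hausdorff distance for all rational degraded MACs.

**Remark 1.** Theorem 1 concerns the four-dimensional region. We make no claim about its perfect-secrecy section $R_{e1}=R_1$, $R_{e2}=R_2$.

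## III. Degraded Multiple-Access Wiretap Channel with Non-Cooperative Encoders

The channel and the codes are as before, but $Z^N$ is now received by an outside wiretapper.

**Definition 4 (Achievable triple).** A nonnegative triple $(R_1,R_2,R_e)$ is achievable if some sequence of codes with rates $(R_1,R_2)$ satisfies $\liminf\frac1N H(W_1,W_2|Z^N)\ge R_e$. These triples form the closed set $\mathcal R^{WT}$. The secrecy capacity region $\mathcal C_s$ is its section $R_e=R_1+R_2$.

Define
$$\sigma_\mu^{WT}=\max_{\mathcal C_s}\{(1+\mu)R_1+\mu R_2\}.$$
For independent inputs of length $N$, with superscripts omitted, put
$$f_1=I(X_1;Y|X_2)-I(X_1;Z),\qquad f_{12}=I(X_1,X_2;Y)-I(X_1,X_2;Z),$$
$$F^{WT}_\mu=\min\{f_1,f_{12}\}+\mu f_{12},$$
$$F^{CM}_\mu=2I(X_1,X_2;Y)+\mu I(X_1;Y|X_2)-I(X_1;Z|X_2)-I(X_2;Z|X_1).$$
The next lemma follows from standard coding arguments, given in Appendix A.

**Lemma 1.** In either model, for every degraded MAC with finite alphabets and every $\mu\ge0$,
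$$\sigma_\mu=\sup_N\ \max_{p(x_1^N)p(x_2^N)}F_\mu/N.$$
Moreover, $\sigma_\mu^{WT}=\max_{\mathcal R^{WT}}\{(1+\mu)R_e-R_2\}$.

Theorems 2 and 3 are proved in Appendices F and G, respectively.

**Theorem 2.** The reduction in Theorem 1 also exists for $\sigma^{WT}_\mu$. Hence no algorithm approximates $\mathcal C_s$, or $\mathcal R^{WT}$, within a fixed Hausdorff distance for all rational degraded MACs.

**Theorem 3.** No algorithm computes $C_1=\max_{\mathcal C_s}R_1$ within a fixed additive error for all rational degraded MACs.

**Remark 2.**

- In contrast, $\max_{\mathcal C_s}(R_1+R_2)=\max_{p(x_1)p(x_2)}I(X_1,X_2;Y|Z)$, since the bounds of [10] agree on the sum rate.
- $C_1$ is also the secrecy capacity when user 2 has no message and only helps, because $W_2$ can be treated as private randomness.

We now make the consequence for formulas precise. A *finite-letter formula* is an algorithm that produces two things from the channel: a finite product alphabet, and finitely many non-strict polynomial inequalities with rational coefficients. The variables of these inequalities are the rates, the entries of a distribution $q$ on that alphabet, and the entropies of the marginals of $q$. The formula describes the closed convex hull of the rates for which some $q$ is feasible. This allows Markov conditions, auxiliary variables of any computable size, and any computable number of channel uses.

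**Corollary 1.** No finite-letter formula describes $\mathcal R^{CM}$, $\mathcal R^{WT}$ or $\mathcal C_s$ for all rational degraded MACs.

*Proof.* Suppose that one does, and apply the reduction with $g=1$. The rates and $q$ range over a known compact set, on which the constraints are computable continuous functions. If no feasible point has weighted sum at least $r+1/2$, a sufficiently fine grid certifies this. The non-halting machines could then be enumerated, which is impossible. ∎

## IV. The Gaussian Cases

### A. Gaussian Vector Channels

Let $Y=L_1X_1+L_2X_2+B$, where $B$ is a standard Gaussian vector, and let $Z$ be a subset of the coordinates of $Y$. The codes obey $E|X_i^N|^2\le NP_i$.

**Theorem 4.** No algorithm, given rational matrices $L_1,L_2$, the subset, and rational powers $P_1,P_2>0$, approximates $\mathcal R^{CM}$, $\mathcal R^{WT}$ or $\mathcal C_s$ within a fixed Hausdorff distance.

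*Proof.* See Appendix G.

### B. Two Rigidity Theorems

Let $\phi(x)=\log(1+x)-x/(1+x)$, so that $\phi'(x)=x/(1+x)^2$. The function $\phi(2x)-2\phi(x)$ vanishes at $0$, increases up to $1/\sqrt2$, and then decreases. It is positive at $1$ and negative at $2$. So it has a unique positive zero $p$, and $1<p<2$. Put
$$\lambda=\frac1{2(1+p)}-\frac1{2(1+2p)}.$$
Numerically, $p\approx1.535$ and $\lambda\approx0.0744$.

In the next two theorems, $X_1,X_2$ are independent centered vectors in $\mathbb R^m$ with covariances $K_1,K_2$. The noises $B,B'$ are standard Gaussian, independent of each other and of the inputs, and $Z=X_1+X_2+B$. The constant $C$ is absolute.

**Theorem 5.** We have
$$I(X_1;X_2|Z)\le\lambda\,\mathrm{tr}(K_1+K_2),$$
with equality when $X_1,X_2\sim\mathcal N(0,p\Pi)$ for a projection $\Pi$. If the two sides differ by $\delta m$, then some projection $\Pi$ satisfies
$$\|K_1-p\Pi\|_1+\|K_2-p\Pi\|_1\le C(\delta^{1/2}+\delta)m.$$

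*Proof.* See Appendix B.

**Theorem 6.** Let $X_1,X_2$ be bounded, let $\mathsf H\succeq I$, and let $Y=(Z,\mathsf H(X_1+X_2)+B')$. Let $Y^*$ be the same output with $X_1+X_2$ replaced by a standard Gaussian vector. If $\delta>0$ and
$$D(Y\|Y^*)+I(X_1;X_2|Z)\le\delta m,$$
then some projection $\Pi$ satisfies $\|K_1-\Pi\|_1\le C(\delta^{1/8}+\delta)m$.

*Proof.* See Appendix C.

### C. Reduction from a Problem about Projections

Let $G$ and $\Lambda$ be rational $d\times d$ matrices, with $\Lambda$ symmetric, $G$ diagonal and $2I\preceq G\preceq4I$. Define
$$\psi(K)=\log\det(I+G^{1/2}KG^{1/2}),\qquad \omega(G,\Lambda)=\sup_N\max_\Pi\frac{\psi(\Pi)-\mathrm{tr}(\Lambda\Pi)}N,$$
where $\Pi$ ranges over the projections of $\mathbb R^d\otimes\mathbb R^N$. On positive semidefinite matrices, $\psi$ is 4-Lipschitz in trace norm.

**Lemma 2.** There is an algorithm that maps a Turing machine to such $G,\Lambda$ and to rationals $r$ and $\eta>0$, with $\omega\ge r+\eta$ if the machine halts and $\omega\le r$ otherwise.

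*Proof.* See Appendix D.

We attach two Gaussian channels to $(G,\Lambda,\mu)$, each with an input cost $c$. Both have inputs in $\mathbb R^d$ and $Z=X_1+X_2+B$.

- **MAC-WT.** Put $\kappa=p(1+p)/(1+2p)$, $\mathsf H=(G/\kappa)^{1/2}$ and $v=0$. Let
$$Y=(Z,\mathsf HX_2+B'),\qquad c=\lambda|x_1|^2+\lambda|x_2|^2+\tfrac{\mu}{2p}x_2^T\Lambda x_2.$$
- **Confidential messages.** Put $\mathsf H=(G-I)^{1/2}$, $\Gamma=G(I+G)^{-1}-I/4$ and $v=\log\det(I+G)-\frac d2\log2-\mathrm{tr}\,\Gamma$. Let
$$Y=(Z,\mathsf H(X_1+X_2)+B'),\qquad c=x_1^T\Gamma x_1+x_2^T\Gamma x_2+\tfrac\mu2x_1^T\Lambda x_1.$$

In both cases $\mathsf H\succeq I$, and $c$ is positive definite for small $\mu$. Write $Ec$ for the expected total cost of a block. Let $V$ be the supremum of $(F_\mu-Ec)/N$ over all $N$ and all independent inputs with finite second moments. Let $V_0$ be the same supremum over centered Gaussian inputs with covariances at most $2I$.

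**Lemma 3.** There is an integer $C_0$, computable from $(G,\Lambda)$, such that in both cases and for $0<\mu<1/C_0$,
$$v+\tfrac\mu2\omega\ \le\ V_0\ \le\ V\ \le\ v+\tfrac\mu2\omega+C_0\mu^{8/7}.$$

*Proof.* See Appendix E.

## V. Conclusion

We have shown that the two capacity-equivocation regions left open in [10] are uncomputable, for discrete channels and for Gaussian vector channels. In the degraded MAC-WT, the secure sum rate has a single-letter formula, while the secure rate of one user cannot even be approximated. Our alphabets and antenna numbers grow with the Turing machine. The results therefore do not rule out formulas for a fixed alphabet size or for the scalar Gaussian channels.

## Appendix A: Proof of Lemma 1

*MAC-WT.* Let $f_2$ be $f_1$ with the users exchanged. By independence and degradedness,
$$f_1=I(X_1;Y,X_2|Z),\qquad f_{12}=I(X_1,X_2;Y|Z)\le f_1+f_2.$$
For a sequence of codes, Fano's inequality gives $H(W_1|Z)\le f_1+o(N)$ and $H(W_1,W_2|Z)\le f_{12}+o(N)$. Therefore
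$$N(R_e-R_2)\le\min\{f_1,f_{12}\}+o(N),\qquad NR_e\le f_{12}+o(N).$$
This bounds $(1+\mu)R_e-R_2$ on $\mathcal R^{WT}$. On $\mathcal C_s$ that quantity equals $(1+\mu)R_1+\mu R_2$.

For the direct part we use the known inner bound [8], [9]. For independent single-letter inputs, i.i.d. random codebooks achieve with secrecy all nonnegative pairs satisfying $R_1<f_1$, $R_2<f_2$ and $R_1+R_2<f_{12}$. Apply this to blocks of length $N$. If $f_1,f_2>0$, the pair given by
$$NR_1=\min\{f_1,f_{12}\},\qquad N(R_1+R_2)=f_{12}$$
lies in $\mathcal C_s$. If $f_2=0$, then $f_{12}=I(X_1;Y|X_2,Z)\le f_1$, and Wyner's theorem achieves the same pair with a fixed input at user 2. The case $f_1=0$ is symmetric.

*Confidential messages.* For a code put $\ell=I(X_1,X_2;Y|W_1,W_2)$. Fano's inequality gives
$$N(R_1+R_2)\le I(X_1,X_2;Y)-\ell+o(N),\qquad NR_1\le I(X_1;Y|X_2)+o(N).$$
By degradedness, the leakage to user 2 satisfies
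$$I(W_1;Z|X_2,W_2)=I(X_1;Z|X_2)-I(X_1;Z|X_2,W_1,W_2)\ge I(X_1;Z|X_2)-\ell,$$
and similarly for user 1. In the weighted sum the terms $\ell$ cancel, leaving $F^{CM}_\mu+o(N)$.

For the direct part, take random MAC codes with deterministic encoders at rates approaching the corner $(I(X_1;Y|X_2),I(X_2;Y))$. Averaged over codebooks, the sum of the two leakage rates is at most $I(X_1;Z|X_2)+I(X_2;Z|X_1)$, by data processing. Leakage is nonnegative, and the codebook is reliable with probability tending to one. Hence some reliable codebook meets this bound up to $o(1)$. Pass to a subsequence on which both leakage rates converge. ∎

## Appendix B: Proof of Theorem 5

We combine the I-MMSE identity [20] with an orthogonal decomposition of the kind used in [21], [22], and with Hermite expansions, which were applied to Gaussian networks in [23]. The main point is to compare the sum and the summands at different noise levels.

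### A. An Integral Formula

Let $B_t$ be a Brownian motion in $\mathbb R^m$, independent of the inputs. For $a>0$ and a centered $X$ with covariance $K$, put
$$\xi(X,a,t)=E\left[X-\tfrac atB_t\,\middle|\,X+B_t\right].$$
Let $\mathrm{mmse}(t)=\|X-E[X|X+B_t]\|^2$. Since $X-\frac atB_t=\frac{a+t}tX-\frac at(X+B_t)$,
$$\|\xi(X,a,t)\|^2=\mathrm{tr}K+\frac{ma^2}t-\frac{(a+t)^2}{t^2}\mathrm{mmse}(t).$$
The I-MMSE identity reads $I(X;X+B_1)=\int_1^\infty\mathrm{mmse}(t)\,dt/(2t^2)$. Divide the last display by $2(a+t)^2$, integrate, and substitute $t=a/x$:
$$\frac{\mathrm{tr}K}{2(1+a)}+\frac m2\phi(a)-I(X;X+B_1)=\int_0^a\frac{t\,\|\xi(X,a,t)\|^2}{2a^2}\,d\phi(x).\tag{1}$$
Independence gives
$$I(X_1;X_2|Z)=I(X_1;Z|X_2)+I(X_2;Z|X_1)-I(X_1,X_2;Z).\tag{2}$$

For $0<x<p$, define $u$ by $\phi(u)=2\phi(x)$. Then $x<u<2x$, and $u$ runs over $(0,2p)$. Put
$$s=p/x,\qquad t=2p/u,\qquad \theta=s/t\in(\tfrac12,1),$$
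$$\xi_i=\xi(X_i,p,s),\qquad \zeta=\xi(X_1+X_2,2p,t).$$
Apply (1) to each $X_i$ with $a=p$, and to $X_1+X_2$ with $a=2p$. The constant terms cancel by the choice of $p$, and (2) gives
$$\lambda\,\mathrm{tr}(K_1+K_2)-I(X_1;X_2|Z)=\int_0^p\frac t{4p^2}\Big[2\theta\big(\|\xi_1\|^2+\|\xi_2\|^2\big)-\|\zeta\|^2\Big]d\phi(x).\tag{3}$$

### B. Proof of the Inequality

Let $S=X_1+X_2+B_t$. The variable $\xi_1$ is unchanged if we also condition on $X_2$ and $B_t-B_s$. Since $E[B_s|X_1,X_2,B_t]=\theta B_t$, it follows that $E[\xi_1|S]=E[X_1-\frac ptB_t|S]$. The same holds for $\xi_2$, so $\zeta=E[\xi_1+\xi_2|S]$. Consequently
$$\|\zeta\|\le\big\|E[\xi_1+\xi_2|X_1,X_2,B_t]\big\|.$$

Decompose $\xi_i=\ell_i+h_i+r_i$ orthogonally, where $\ell_i+h_i=E[\xi_i|B_s]$, the term $\ell_i$ is linear in $B_s$, and $h_i$ contains the Hermite degrees at least two. There is no constant term, because $E\xi_i=0$.

After conditioning on $(X_1,X_2,B_t)$, the term $r_i$ becomes a function of $(X_i,B_t)$ with mean zero given $B_t$. These two functions are orthogonal to each other and to all functions of $B_t$. The same conditioning maps a degree-$j$ Hermite component in $B_s$ to one in $B_t$, and multiplies its squared norm by $\theta^j$. Hence
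$$\|\zeta\|^2\le\|r_1\|^2+\|r_2\|^2+\theta\|\ell_1+\ell_2\|^2+\theta^2\|h_1+h_2\|^2.$$
The bracket in (3) is therefore at least
$$(2\theta-1)\sum_i\|r_i\|^2+2\theta(1-\theta)\sum_i\|h_i\|^2+\theta\|\ell_1-\ell_2\|^2\ \ge0.\tag{4}$$
This proves the inequality.

For scalar $\mathcal N(0,p)$ inputs, $\xi_i=\zeta=0$, so equality holds. It also holds for zero inputs. Diagonalizing $\Pi$ gives the stated equality cases.

### C. Proof of Stability

We have $I(X_1;X_2|Z)\le I(X_1;Z|X_2)\le\frac m2\log(1+\mathrm{tr}K_1/m)$. Hence $\mathrm{tr}(K_1+K_2)\le C(1+\delta)m$, and for $\delta\ge1$ we may take $\Pi=0$.

Let $\delta<1$. For $x\in[\frac12,1]$, the number $\theta$ stays in a compact subset of $(\frac12,1)$. By (3) and (4), for some such $x$, all of $\|\xi_i-\ell_i\|^2$ and $\|\ell_1-\ell_2\|^2$ are at most $C\delta m$.

Write $\ell_i=-\frac psP_iB_s$. The matrix $P_i=-E[\xi_iB_s^T]/p$ is symmetric, because $\xi_i=X_i+B_s-\frac{p+s}sE[B_s|X_i+B_s]$. The definition of $\xi_i$ gives
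$$E[\xi_i(X_i+B_s)^T]=K_i-pI,\qquad E[\xi_i\xi_i^T]=E\big[\xi_i(X_i-\tfrac psB_s)^T\big].$$
Replacing $\xi_i$ by $\ell_i$ in these identities shows that
$$\|K_i-p(I-P_i)\|_1\le C\sqrt\delta\,m,\qquad\|P_i^2-P_i\|_1\le C\sqrt\delta\,m.$$
The bound on $\ell_1-\ell_2$ gives $\|P_1-P_2\|_1\le C\sqrt\delta\,m$. Every real $y$ is within $2|y^2-y|$ of $\{0,1\}$. Rounding the eigenvalues of $I-P_1$ thus gives the required $\Pi$. ∎

## Appendix C: Proof of Theorem 6

Put $X=X_1+X_2$, $K=K_1+K_2$ and $Y'=\mathsf HX+B'$. Let $k_j$ be the eigenvalues of $(I+K)/2$. Data processing and the Gaussian maximum-entropy bound give
$$\delta m\ge D\big(Z\|\mathcal N(0,2I)\big)\ge\tfrac12\sum_j(k_j-1-\log k_j)\ge\tfrac12\sum_j(\sqrt{k_j}-1)^2.$$
Hence $\|K-I\|_1\le C(\sqrt\delta+\delta)m$. For $\delta\ge1$ take $\Pi=0$. From now on let $\delta<1$.

### A. Comparison of Estimation Errors

We reveal a little side information, a device familiar from [25]. Let $T_i=\sqrt\gamma X_i+B^{(i)}$ with fresh standard Gaussian noises, and let $T=(T_1,T_2)$. Put
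$$e_i=X_i-E[X_i|X_i+B,T_i],\qquad\tilde e_i=X_i-E[X_i|Z,T].$$
Note that $e_1$ is also the error given $(Z,T,X_2)$, and similarly for $e_2$. Apply the conditional I-MMSE identity to (2), with $(Z,T)$ in place of $Z$:
$$\frac d{d\gamma}I(X_1;X_2|Z,T)=\frac12\sum_i\big(\|e_i\|^2-\|\tilde e_i\|^2\big)=-\frac12\sum_i\|e_i-\tilde e_i\|^2.$$
This information is nonnegative, and is at most $\delta m$ at $\gamma=0$. So we can fix $\gamma\le\sqrt\delta$ with
$$\sum_i\|e_i-\tilde e_i\|^2\le2\sqrt\delta\,m.\tag{5}$$

Under the law of $Y^*$, the conditional law of $Y'$ given $Z$ is $Q_Z=\mathcal N(\mathsf HZ/2,\,I+\mathsf H^2/2)$. The chain rule gives
$$E\,D(P_{Y'|Z,T}\|Q_Z)\le\delta m+I(Y';T|Z)\le\delta m+\tfrac\gamma2\mathrm{tr}K\le C\sqrt\delta\,m.$$
A law with mean $a'$ has divergence at least $\frac12(a'-a)^T\Sigma^{-1}(a'-a)$ from $\mathcal N(a,\Sigma)$. Since $\mathsf H^2(I+\mathsf H^2/2)^{-1}\succeq\frac23I$, we obtain $\|E[X|Z,T]-Z/2\|^2\le C\sqrt\delta\,m$. With (5), this gives
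$$\big\|e_1+e_2-\tfrac12(X_1+X_2-B)\big\|^2\le C\sqrt\delta\,m.\tag{6}$$

By orthogonality,
$$M_i:=E[e_ie_i^T]=E[e_iX_i^T]=-E[e_iB^T],\qquad0\preceq M_i\preceq I.$$
The error $e_2$ is independent of $X_1$, and $e_1$ is independent of $X_2$. Correlating (6) with $X_i$ gives
$$\|2M_i-K_i\|_1\le C\delta^{1/4}m.\tag{7}$$
Also, $e_1$ is orthogonal to $\tilde e_2$, which is a function of $(Z,T,X_2)$. By (5),
$$E\langle e_1,e_2\rangle\le C\delta^{1/4}m.\tag{8}$$

### B. Near-Orthogonality of the Covariances

The next step uses the Gaussian correlation argument for convex functions, as in [24]. Put $g_i(b)=-E[e_i|B=b]$. The Jacobian of a posterior mean with respect to an observation in unit Gaussian noise is the posterior covariance. Hence $\nabla g_i$ is bounded and positive semidefinite.

Let $B^\rho$ be a $\rho$-correlated copy of $B$, and put $\Psi(\rho)=E\langle g_1(B),g_2(B^\rho)\rangle$. Gaussian integration by parts gives
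$$\Psi'(\rho)=E\,\mathrm{tr}\big[\nabla g_1(B)\nabla g_2(B^\rho)\big]\ge0.$$
The errors $e_1,e_2$ are independent given $B$, so $\Psi(1)=E\langle e_1,e_2\rangle$.

Each $g_i(B)$ has mean zero, linear part $M_iB$, and squared norm at most $m$. With $a=\mathrm{tr}(M_1M_2)/m\in[0,1]$, the Hermite expansion gives $\Psi(\rho)\ge(\rho a-\rho^2)m$. Taking $\rho=a/2$ and using (8), we get $a\le C\delta^{1/8}$.

Finally put $P=2M_1$ and $A=2M_1+2M_2-I$. By (7), $\|A\|_1\le C\delta^{1/4}m$. We have $0\preceq P\preceq2I$ and $P-I\preceq A$. Hence
$$\mathrm{tr}(P-P^2)\le4am+2\|A\|_1,\qquad \mathrm{tr}(P^2-P)_+\le2\,\mathrm{tr}(P-I)_+\le2\|A\|_1.$$
So $\|P-P^2\|_1\le C\delta^{1/8}m$. Round the eigenvalues of $P$ and use (7). ∎

## Appendix D: Proof of Lemma 2

Write $\tau=\frac1N\mathrm{tr}$ and $\|A\|_\tau^2=\tau(A^TA)$. All constants in this appendix are computable from the instance and independent of $N$. A *measurement* is a family of positive semidefinite matrices with sum $I$.

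We use the following form of MIP\*=RE [17]; see [18, Theorems 3.4 and 3.7] and [19] for the tracial formulation.

**Fact.** An algorithm maps each Turing machine to finite sets $\mathcal Q,\mathcal A$, a rational distribution $\pi$ on $\mathcal Q^2$, and a $\{0,1\}$-valued predicate $D$, with the following property. Put
$$w=\sum_{x,y,a,b}\pi(x,y)D(x,y,a,b)\,\tau(E^x_aF^y_b).$$
If the machine halts, then $w$ comes arbitrarily close to $1$ for projective measurements $E^x=F^x$ on spaces $\mathbb C^N$. If it does not halt, then $w\le\frac12$ for all $N$ and all measurements $E^x,F^y$.

The second assertion is the bound on the entangled value of the game, applied to a maximally entangled state.

### A. A Quadratic Problem in Contractions

Let all $E^x_a,F^y_b$ vary separately over real symmetric matrices between $0$ and $I$. Consider $w-4|\mathcal A|^4\theta$, where
$$\theta=\sum_x\sum_{a\ne a'}\big[\tau(E^x_aE^x_{a'})+\tau(F^x_aF^x_{a'})\big].$$
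If the machine halts, the supremum is at least $1$, as one sees by identifying $\mathbb C^N$ with $\mathbb R^{2N}$.

Suppose it does not halt. Fix $x$ and put $T=\sum_aE_a^x$. The block matrix with entries $(E_a^x)^{1/2}(E_{a'}^x)^{1/2}$ has the same nonzero eigenvalues as $T$. Its block-diagonal part is at most $I$, and the rest has squared $\tau$-norm at most $\theta$. The Hoffman–Wielandt inequality gives $\|(T-I)_+\|_\tau^2\le\theta$.

Thus $O=\max(T,I)^{-1/2}$ satisfies $\|I-O\|_\tau\le\sqrt\theta/2$. The matrices $OE_a^xO$ sum to at most $I$, and each is within $\sqrt\theta$ of $E^x_a$. Treat the $F^y$ in the same way. Completing these families to measurements cannot decrease their value. The Fact therefore gives $w\le\frac12+2|\mathcal A|^2\sqrt\theta$, and the supremum is at most $\frac34$.

Write each variable as $(I+S_i)/2$. Up to a rational constant, the supremum becomes
$$\beta=\sup_N\ \max_{-I\preceq S_i\preceq I}\Big\{\sum_{i,j=1}^kc_{ij}\tau(S_iS_j)+\sum_{i=1}^kb_i\tau(S_i)\Big\},$$
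with rational coefficients, $c_{ij}=c_{ji}$ and $c_{ii}=0$. The objective is affine in each $S_i$, so the maximum is attained at symmetric orthogonal matrices.

### B. Reduction to One Involution

Index $d=2k$ coordinates by $s,t\in\{\pm1,\dots,\pm k\}$. Define symmetric $d\times d$ matrices $A$ and $L$ by
$$A_{st}=\begin{cases}s+t,&s+t\ge0,\\2c_{|s||t|}(s+t),&s+t<0,\end{cases}\qquad L_{s,-s}=b_{|s|}/2,$$
with the other entries of $L$ equal to zero. For a symmetric $J$ on $\mathbb R^d\otimes\mathbb R^N$ with $J^2=I$ and $N\times N$ blocks $J_{st}$, put
$$\Phi_\epsilon(J)=-\sum_{s,t}(s+t)^2\|J_{st}\|_\tau^2+\epsilon\,\tau(AJ)+\epsilon^2\tau(LJ).$$
We claim that, for a computable rational $c_0$,
$$\sup_{N,J}\Phi_\epsilon(J)=\epsilon^2(c_0+\beta)+O(\epsilon^3).\tag{9}$$

Call a symmetric involution $U$ *antidiagonal* if its only nonzero blocks are $U_s:=U_{s,-s}$. These blocks are orthogonal, and $U_{-s}=U_s^T$. Put $A^U=(A-UAU)/2$. This matrix anticommutes with $U$. Its blocks are
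$$A^U_{st}=\tfrac12\big(A_{st}I-A_{-s,-t}U_sU_t^T\big),$$
and they vanish when $t=-s$. Since $A_{st}A_{-s,-t}=-2c_{|s||t|}(s+t)^2$,
$$\Phi_*(U):=\sum_{s+t\ne0}\frac{\|A^U_{st}\|_\tau^2}{4(s+t)^2}+\tau(LU)=c_0+\sum_{i,j}c_{ij}\tau(S_iS_j)+\sum_ib_i\tau(S_i).$$
Here $S_i=(U_i+U_i^T)/2$ and $c_0=\sum_{s+t\ne0}A_{st}^2/(8(s+t)^2)$. Thus $\sup\Phi_*=c_0+\beta$.

*Lower bound in (9).* Define $F_{st}=A^U_{st}/(2(s+t)^2)$ for $t\ne-s$, and $F_{s,-s}=0$. Then $F$ is symmetric and anticommutes with $U$. So
$$J=(U+\epsilon F)(I+\epsilon^2F^2)^{-1/2}$$
is a symmetric involution, equal to $U+\epsilon F+O(\epsilon^2)$ in operator norm. Since $\tau(AU)=0$ and $\tau(AF)=\tau(A^UF)$, we get $\Phi_\epsilon(J)=\epsilon^2\Phi_*(U)+O(\epsilon^3)$.

*Upper bound in (9).* Given $J$, put $e=\sum_{s+t\ne0}\|J_{st}\|_\tau^2$. For $s>0$, let $U_s$ be an orthogonal polar factor of $J_{s,-s}$. This defines an antidiagonal $U$. Put $\Delta=J-U$.

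Because $J^2=I$, the singular values $y_j\in[0,1]$ of $J_{s,-s}$ satisfy
$$\frac1N\sum_j(1-y_j^2)=\sum_{t\ne-s}\|J_{st}\|^2_\tau.$$
Since $(1-y)^2\le1-y\le1-y^2$, it follows that $\tau(\Delta^2)\le2e$ and $|\tau(L\Delta)|\le Ce$. The identities $J^2=U^2=I$ also give $\Delta+U\Delta U=-U\Delta^2$. Hence
$$\tau(AJ)=\tau(A^UJ)-\tfrac12\tau(AU\Delta^2)\le\tau(A^UJ)+Ce.$$
Therefore, for small $\epsilon$,
$$\Phi_\epsilon(J)\le\sum_{s+t\ne0}\Big[-(1-C\epsilon)(s+t)^2\|J_{st}\|_\tau^2+\epsilon\|A^U_{st}\|_\tau\|J_{st}\|_\tau\Big]+\epsilon^2\tau(LU).$$
Maximizing each quadratic gives $\epsilon^2\Phi_*(U)+O(\epsilon^3)$, which proves (9). Fix a rational $\epsilon$ so small that a computable gap between the halting and non-halting cases remains.

### C. Reduction to the Log-Determinant

Let $M=\mathrm{diag}(s)$ and $J=2\Pi-I$. The penalty in $\Phi_\epsilon$ equals $\tau((MJ+JM)^2)$. Thus
$$\Phi_\epsilon(J)=-8\,\tau\big((\Pi M\Pi)^2\big)+\tau(\Lambda_0\Pi)+r_0,\qquad\Lambda_0=8M^2+2\epsilon A+2\epsilon^2L,$$
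with a rational constant $r_0$. Take $G=3I+4\gamma M$ with rational $0<\gamma\le1/(4k)$. Since $\psi(\Pi)=\log\det(I+\Pi G\Pi)$,
$$\psi(\Pi)/N=\tau(\Pi)\log4+\gamma\,\tau(M\Pi)-\tfrac{\gamma^2}2\tau\big((\Pi M\Pi)^2\big)+O(\gamma^3).$$
Choose a rational symmetric $\Lambda$ within $\gamma^3$ of $(\log4)I+\gamma M-\gamma^2\Lambda_0/16$. Then
$$\omega(G,\Lambda)=\tfrac{\gamma^2}{16}\big(\sup\Phi_\epsilon-r_0\big)+O(\gamma^3).$$
A computable gap remains when $\gamma$ is small enough. ∎

## Appendix E: Proof of Lemma 3

We first record a continuity bound of the kind studied in [26]. Let $U,U'$ be random vectors in $\mathbb R^n$ with finite second moments, jointly independent of $B$. If $\|U-U'\|^2\le\theta^2n$ with $0<\theta\le\frac12$, then
$$|I(U;U+B)-I(U';U'+B)|\le\tfrac32\theta n.\tag{10}$$
To see this, split $B=B_a+B_b$ into independent parts of variances $1-\theta$ and $\theta$. Then
$$I(U;U+B)\le I(U';U'+B_a)+I(U-U';U-U'+B_b).$$
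The first term is at most $I(U';U'+B)-\frac n2\log(1-\theta)$, and the second is at most $\theta n/2$. Symmetry gives (10).

Both functionals $F_\mu$ are Lipschitz functions of the five quantities
$$I(X_1,X_2;Y),\quad I(X_1;Y|X_2),\quad I(X_1,X_2;Z),\quad I(X_1;Z|X_2),\quad I(X_2;Z|X_1).\tag{11}$$
For a Gaussian channel, each has the form $I(U;U+B)$ with $U$ linear in the inputs. In the upper bounds we may therefore assume that the inputs are bounded. We may also center them, since this does not increase the cost. Put $m=dN$. Below, $C$ may depend computably on $(G,\Lambda)$.

*MAC-WT.* Here $f_1=I(X_1;X_2|Z)$. Take $\delta$ and $\Pi$ from Theorem 5. Let $\Sigma$ be the covariance of $X_2-\frac p{1+2p}\Pi Z$. It equals $\kappa\Pi$ when $K_1=K_2=p\Pi$, and in general
$$\|\Sigma-\kappa\Pi\|_1\le\|K_1-p\Pi\|_1+\|K_2-p\Pi\|_1.$$
The maximum-entropy bound gives
$$f_{12}=h(\mathsf HX_2+B'|Z)-h(B')\le\tfrac12\psi(\Sigma/\kappa).$$
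Using $F_\mu\le f_1+\mu f_{12}$, we obtain
$$F_\mu-Ec\le Nv+\tfrac\mu2\big[\psi(\Pi)-\mathrm{tr}(\Lambda\Pi)\big]-\delta m+C\mu(\delta^{1/8}+\delta)m.\tag{12}$$

Since $\mathsf H\succeq I$, we have $f_{12}-f_1=I(X_2;Y)-I(X_2;Z|X_1)\ge0$. So the inputs $X_1,X_2\sim\mathcal N(0,p\Pi)$ attain (12) with $\delta=0$.

*Confidential messages.* Put $K=K_1+K_2$, $D_Y=D(Y\|Y^*)$ and $D_Z=D(Z\|\mathcal N(0,2I))\le D_Y$. Expanding these divergences gives
$$I(X_1,X_2;Y)=\tfrac12\psi(I)+\tfrac12\mathrm{tr}\big[G(I+G)^{-1}(K-I)\big]-D_Y,$$
$$I(X_1,X_2;Z)=\tfrac m2\log2+\tfrac14\mathrm{tr}(K-I)-D_Z.$$
Together with (2), these yield
$$F_\mu-Ec=Nv-\big[2D_Y-D_Z+I(X_1;X_2|Z)\big]+\mu\big[I(X_1;Y|X_2)-\tfrac12\mathrm{tr}(\Lambda K_1)\big].$$
Let the first bracket equal $\delta m$. Theorem 6 applies, by a limit if $\delta=0$. Since $I(X_1;Y|X_2)\le\frac12\psi(K_1)$, we obtain (12) again. The inputs $X_1\sim\mathcal N(0,\Pi)$ and $X_2\sim\mathcal N(0,I-\Pi)$ attain it with $\delta=0$.

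Finally, if $C\mu\le\frac12$, then $-\delta+C\mu(\delta^{1/8}+\delta)=O(\mu^{8/7})$ from above, uniformly in $\delta\ge0$. ∎

## Appendix F: Proof of Theorem 1 and Theorem 2

Take either Gaussian channel of Section IV-C and a rational $\epsilon>0$. We construct a rational degraded MAC and an integer $c_*$ such that
$$V_0-\epsilon\le\sigma_\mu-c_*\le V+\epsilon.\tag{13}$$
By Lemma 1, it suffices to follow the five quantities (11). In each step the error per channel use can be made arbitrarily small, effectively and uniformly in $N$.

*Step 1 (Inputs).* Restrict every input coordinate to $\{j/q:|j|\le q^2\}$. This cannot increase $V$. Rounding a centered Gaussian variable of variance at most $2$ to this set has mean-square error $O(q^{-2})$. By (10), rounding the inputs that define $V_0$ changes $F_\mu-Ec$ by $O(N/q)$.

*Step 2 (Outputs).* Quantize every output coordinate by a finite partition into intervals. This gives $\hat Y$, with $\hat Z$ as a component. Each of the first two quantities in (11) drops by at most
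$$I(X_1,X_2;Y|\hat Y)\le N\max_x\big[D(P_{Y|x}\|P_{Y|0})-D(P_{\hat Y|x}\|P_{\hat Y|0})\big],$$
where $x$ ranges over the finitely many single-letter input pairs. This bound follows by using the zero-input conditional law of $Y$ given $\hat Y$ as a reference law. The other three quantities obey the same bound with $Z$ in place of $Y$. The brackets are computable, and they tend to zero along refining dyadic partitions that generate the Borel sets. A search therefore finds a fine enough partition.

*Step 3 (Cost).* Let $c_*$ be an integer upper bound for $c$ on the input alphabets. Put $\alpha=1+\mu$ for the MAC-WT and $\alpha=2+\mu$ for confidential messages. The functional $F_\mu$ is nondecreasing in the first two quantities of (11), and adding $a$ to both adds $\alpha a$ to $F_\mu$.

Give user 1 an extra input $S\in\{1,\dots,\ell\}$, with $\ell$ large. Give the receiver an extra output $O$, equal to $S$ with probability
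$$\frac{c_*-c(x_1,x_2)}{\alpha\log\ell},$$
and erased otherwise. Given the inputs, the erasure is independent of $\hat Y$. The last three quantities in (11) are unchanged. Each of the first two increases by at most
$$H(O^N)\le(Nc_*-Ec)/\alpha+Nh_b(c_*/\log\ell),$$
where $h_b$ is the binary entropy. If $S^N$ is i.i.d. uniform and independent of the other inputs, each increases by at least $(Nc_*-Ec)/\alpha$. Optimized over $S^N$, the new functional is thus $F_\mu-Ec+Nc_*$, with an error per use that vanishes as $\ell\to\infty$.

*Step 4 (Rational probabilities).* Replace each row of the transition matrix to the receiver by a rational row within total variation $\nu\le\frac12$. Keep the overheard output as the same component of the receiver's output. By coupling and Fano's inequality, each quantity in (11) changes by at most $N(h_b(\nu)+\nu\log|\mathcal Y|)$. This proves (13).

Now take $G,\Lambda,\eta$ from Lemma 2. Choose a rational $\mu<1/C_0$ with $C_0\mu^{8/7}\le\mu\eta/8$, and take $\epsilon=\mu\eta/8$. By Lemma 3 and (13), the values of $\sigma_\mu$ in the halting and non-halting cases are separated by an interval of length $\mu\eta/8$ with computable endpoints. Choose a rational subinterval. Using $n$ copies of the channel in parallel multiplies $\sigma_\mu$ by $n$, so a large $n$ makes the gap at least $g$.

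An approximation of a region within a fixed Hausdorff distance determines $\sigma_\mu$ within a fixed error. For $\mathcal R^{WT}$ this uses the last assertion of Lemma 1. With $g$ large, such an approximation would decide the halting problem. ∎

## Appendix G: Proof of Theorem 3 and Theorem 4

### A. Proof of Theorem 3

Given a rational degraded MAC and $j\ge0$, add inputs $S_1,S_2\in\{0,1\}^j$, one for each user. Give $S_1\oplus S_2$ to both the receiver and the wiretapper. The new channel is rational and degraded.

For any independent inputs, the new $I(X_1;Y|X_2)$ exceeds the old one by at most $Nj\log2$, and the new $I(X_1;Z)$ is at least the old one. So the new $f_1$ is at most $f_1+Nj\log2$. The new $f_{12}$ is
$$H(Y|Z,S_1\oplus S_2)-H(Y|Z,X_1,X_2)\le f_{12}.$$
Both bounds are attained by independent uniform $S_1^N,S_2^N$. By Lemma 1 with $\mu=0$, the new channel has
$$C_1^{(j)}=\sup\ \min\{f_1/N+j\log2,\ f_{12}/N\}.$$

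It follows that
$$\sigma^{WT}_\mu-\log2\ \le\max_{0\le j\le\lceil\log_2|\mathcal Y|\rceil}\big[(1+\mu)C_1^{(j)}-j\log2\big]\ \le\ \sigma_\mu^{WT}.$$
The upper bound uses $(1+\mu)\min\{a+t,b\}-t\le\min\{a,b\}+\mu b$ for $t\ge0$. For the lower bound, take for each input the least $j$ with $f_1+Nj\log2\ge f_{12}$.

An algorithm for $C_1$ with fixed error would thus give one for $\sigma_\mu^{WT}$, contrary to Theorem 2. ∎

### B. Proof of Theorem 4

Lemma 1 holds for the Gaussian channels, with the inputs restricted by $E|X_i^N|^2\le NP_i$. The converse is unchanged. For the direct part, use (10) to pass to finitely valued inputs of smaller power, and quantize the outputs as in Step 2 of Appendix F. The random codes of Appendix A meet the power constraints with probability tending to one. By Step 2, restoring the unquantized $Z$ lowers the equivocation rates by an arbitrarily small amount. The claim follows because the regions are closed.

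Suppose that the algorithm exists. Using $n$ parallel copies with powers $nP_i$ multiplies the region by $n$. So the algorithm computes $\sigma_\mu(P_1,P_2)$ to any accuracy. By (10), it does so also for matrices with computable entries.

In the channels of Section IV-C, change each user's input coordinates so that $c=|x_1|^2+|x_2|^2$. Then
$$V=\sup_{P_1,P_2>0}\{\sigma_\mu(P_1,P_2)-P_1-P_2\}.$$
The function $\sigma_\mu$ is nonnegative and nondecreasing. It has a computable logarithmic upper bound, because $F_\mu\le3I(X_1,X_2;Y)$. A finite grid of powers therefore determines $V$ to any accuracy. This contradicts Lemmas 2 and 3. ∎
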